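# A closed graph theorem for cone-convex functions, with applications to composed convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a $K$-convex function from a Banach space into a reflexive Banach space ordered by a closed normal cone $K$. We prove that $h$ is star $K$-lower semicontinuous whenever its $K$-epigraph and its domain are closed. No interior points are required of the domain, the cone or the dual cone. We then characterize the Banach spaces and closed convex cones for which this implication holds, and those for which star $K$-lower semicontinuous $K$-convex functions are $K$-lower semicontinuous. For $K$-convex functions with closed domain and finite dimensional range space, all three notions coincide. In the reflexive normal setting, the objective of a composed convex problem with a $K$-epi-closed inner function is lower semicontinuous as soon as it is so outside the domain of that function.

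**Key Words.** cone-convex function, closed graph theorem, lower semicontinuity, composed convex optimization

**AMS subject classification.** 46A30, 46B40, 90C25

## 1 Introduction

Building on work of Thibault [12], Boţ, Csetnek and Wanka [2] obtained sequential optimality conditions for the problem

$$(P)\quad \inf_{x\in X}\,[f(x)+g(h(x))],$$

where $f$ and $g$ are proper, convex and lower semicontinuous, $h$ is convex with respect to a cone $K$, and $g$ is $K$-increasing on a suitable set. They use different methods for $K$-epi-closed and for continuous $h$. One reason ([2, Remark 3.12]) concerns the perturbation function

$$\phi(x,y)=f(x)+g(h(x)+y). \tag{1}$$

For $g$ increasing on the whole space, $\phi$ is lower semicontinuous if $h$ is star $K$-lower semicontinuous, that is, if all scalarizations $\lambda h$, $\lambda\in K^*$, are lower semicontinuous. Closedness of the $K$-epigraph is not enough.

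The example separating the two notions, recalled in [2] from [3], is $h(x)=(1/x,x)$ on $(0,+\infty)$ with $K=\mathbb R^2_+$. There lower semicontinuity fails only at the point $0$, which is missing from the domain. This suggests a question: *can a $K$-convex, $K$-epi-closed function fail to be star $K$-lower semicontinuous for any reason other than a missing boundary point?*

The earlier results known to us rely on some kind of interior point. The Robinson–Ursescu theorem ([10], [13]) gives continuity of $\lambda h$ at core points of the domain. In Euclidean spaces, Pennanen [8, Corollary 7.4] obtained lower semicontinuity for $\lambda$ in the relative interior of $K^*$; see also Gissler and Hoheisel [6]. For continuity of convex operators and of scalarizations of set-valued maps we refer to [1] and [7].

We show that the answer is no when $X$ is a Banach space, the range space $Y$ is reflexive and $K$ is closed and normal (Corollary 3.8). The case $Y=\mathbb R^2$ already has content. Let $f_1,f_2$ be real convex functions on a closed convex subset of $X$. If $f_2$ is lower semicontinuous and $f_1$ is so on each sublevel set of $f_2$, then $f_1$ is lower semicontinuous.

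The main step holds for every closed convex cone in a reflexive space. It replaces a convergent sequence in a closed domain by one line segment, for all $\lambda\in K^*$ at once (Theorem 3.3). Some condition on the cone is needed along that segment, since the closed graph theorem fails for the pointwise order of $H^1(0,1)$. Theorem 3.7 gives the exact conditions for arbitrary Banach spaces. Theorem 3.9 does the same for the passage to $K$-lower semicontinuity in the sense of Penot and Théra.

Section 2 introduces the three properties of cones that occur in these theorems. Section 3 contains the main results and ends with their consequences for $(P)$ and $\phi$.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ and $Y$ are real Banach spaces and $K\subseteq Y$ is a nonempty closed convex cone, not necessarily pointed. We write $y\le_K y'$ for $y'-y\in K$. The positive dual cone is $K^*$, and $K_1^*=\{\lambda\in K^*:\|\lambda\|\le1\}$. By separation,

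$$d(y,K)=\max_{\lambda\in K_1^*}\langle\lambda,-y\rangle .$$

The cone is *normal* if there is $c$ such that $0\le_K y\le_K y'$ implies $\|y\|\le c\|y'\|$. By Krein's theorem this is equivalent to $K^*-K^*=Y^*$.

Let $Y^\bullet=Y\cup\{\infty_Y\}$, where $\infty_Y$ is a greatest element. For $h:X\to Y^\bullet$ put $\operatorname{dom}(h)=h^{-1}(Y)$ and $\operatorname{epi}_K(h)=\{(x,y)\in X\times Y:h(x)\le_K y\}$. The function is *proper*, *$K$-convex* or *$K$-epi-closed* if $\operatorname{epi}_K(h)$ is nonempty, convex or closed, respectively.

For $\lambda\in K^*$, the function $\lambda h$ equals $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}(h)$ and $+\infty$ elsewhere. We call $h$ *star $K$-lower semicontinuous* if all these functions are lower semicontinuous. A function with closed domain is *$K$-lower semicontinuous* ([4], [9]) if $d(h(x_n)-h(a),K)\to0$ whenever $x_n\to a$ in $\operatorname{dom}(h)$. For functions with closed domain, this property implies star $K$-lower semicontinuity, which implies $K$-epi-closedness.

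**Remark 2.1** As in [2], we allow $\lambda=0$, so a star $K$-lower semicontinuous function has closed domain. Individual scalarizations of functions with nonclosed domain are treated in subsection 3.4.

A set $C\subseteq X$ is *ideally convex* if it contains $\sum\alpha_nx_n$ for all bounded sequences $(x_n)$ in $C$ and all $\alpha_n\ge0$ with sum $1$. Closed convex sets and open convex sets have this property (see [15]).

We call a sequence $(y_n)$ in $Y$ *asymptotically positive* if it is bounded and $\liminf_n\langle\lambda,y_n\rangle\ge0$ for all $\lambda\in K^*$. For a bounded sequence put

$$U[y_n]=\bigcap_m\operatorname{cl}\big(\operatorname{conv}\{y_n:n\ge m\}+K\big)=\{y:\langle\lambda,y\rangle\ge\liminf_n\langle\lambda,y_n\rangle\ \ \forall\lambda\in K^*\},$$

where the second equality follows by separation. We consider three properties of $K$, of Daniell, Fatou and Schur type.

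- **(D)** If an increasing sequence $(y_n)$ has a least upper bound $y$, then $\langle\lambda,y_n\rangle\to\langle\lambda,y\rangle$ for all $\lambda\in K^*$.
- **(F)** Every bounded sequence with $U[y_n]\subseteq K$ is asymptotically positive.
- **(S)** Every asymptotically positive sequence satisfies $d(y_n,K)\to0$.

Daniell conditions have long been used for convex operators, see Borwein [1].

**Proposition 2.2** *Let $Y$ be reflexive.*

*(a) Property (F) holds.*

*(b) Property (D) holds if $K^*-K^*$ is norm closed, in particular if $K$ is normal or $\dim Y<\infty$.*

*(c) Property (S) holds if and only if $K_1^*$ is norm compact.*

**Proof.** (a) Let $(y_n)$ be bounded with $U[y_n]\subseteq K$, and let $\lambda\in K^*$. Take a weakly convergent subsequence realizing $\liminf\langle\lambda,y_n\rangle$. Its limit belongs to $U[y_n]\subseteq K$, so this lower limit is nonnegative.

(b) Let $(y_n)$ increase with least upper bound $y$. Then $\lim\langle\lambda,y_n\rangle$ exists on the Banach space $K^*-K^*$. By the Banach–Steinhaus and Hahn–Banach theorems, it is represented by some $\bar y\in Y$. This is an upper bound of $(y_n)$. Hence $\langle\lambda,y\rangle\le\langle\lambda,\bar y\rangle=\lim\langle\lambda,y_n\rangle\le\langle\lambda,y\rangle$ for $\lambda\in K^*$.

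(c) Let $K_1^*$ be compact, and let $(y_n)$ be bounded with $d(y_n,K)\ge\varepsilon>0$ along a subsequence. Along a further subsequence there are $\lambda_n\to\lambda$ in $K_1^*$ with $\langle\lambda_n,y_n\rangle\le-\varepsilon$. Thus $\liminf\langle\lambda,y_n\rangle\le-\varepsilon$, which proves (S).

If $K_1^*$ is not compact, it contains a sequence $\lambda_n\rightharpoonup\lambda$ with $\|\lambda_n-\lambda\|>\varepsilon>0$. Choose $\|z_n\|\le1$ with $\langle\lambda_n-\lambda,z_n\rangle\le-\varepsilon$. We may assume $z_n\rightharpoonup z$. Then $y_n=z_n-z$ is weakly null and $\langle\lambda_n,y_n\rangle\le-\varepsilon+o(1)$, so (S) fails. $\square$

**Proposition 2.3** *Let $Y$ be separable. Then (F) holds if and only if every weak$^*$ dense convex subcone of $K^*$ is norm dense in $K^*$.*

**Proof.** By the bipolar theorem, a convex subcone $S$ is weak$^*$ dense in $K^*$ exactly when $K=\{y:\langle\lambda,y\rangle\ge0\ \forall\lambda\in S\}$. By the Lindelöf property, countably many $\lambda_j\in S$ then suffice to describe $K$.

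Suppose that some $\mu\in K^*$ is outside the norm closure of such an $S$. Choose $\xi\in Y^{**}$ with $\xi\ge0$ on $S$ and $\xi(\mu)<0$. Goldstine's theorem gives a bounded sequence with $\langle\lambda_j,y_n\rangle\to\xi(\lambda_j)$ for all $j$ and $\langle\mu,y_n\rangle\to\xi(\mu)$. Then $U[y_n]\subseteq K$, so (F) fails.

Conversely, let $(y_n)$ violate (F). It has a weak$^*$ cluster point $\xi\in Y^{**}$ with $\xi(\mu)<0$ for some $\mu\in K^*$. Since $U[y_n]\subseteq K$,

$$y\in Y,\quad \langle\lambda,y\rangle\ge\xi(\lambda)\ \ \forall\lambda\in K^*\quad\Longrightarrow\quad y\in K. \tag{2}$$

We may assume that $\xi$ takes a positive value on $K^*$. If $K$ is a subspace, it does so at $-\mu$. Otherwise replace $\xi$ by $\xi+k$, where $k\in K\setminus(-K)$ is small. This preserves (2) and the sign at $\mu$. Moreover, $\xi+k\le0$ on $K^*$ is impossible, as (2) would give $-k\in K$.

The cone $S=\{\lambda\in K^*:\xi(\lambda)\ge0\}$ is norm closed and misses $\mu$. If $y\in Y$ is nonnegative on $S$, the Lagrange multiplier rule under Slater's condition gives $\tau\ge0$ with $\langle\lambda,y\rangle\ge\tau\xi(\lambda)$ on $K^*$. Hence $y\in K$, directly if $\tau=0$ and by (2) otherwise. Thus $S$ is weak$^*$ dense. $\square$

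**Example 2.4** (a) The pointwise order of $H^1(0,1)$ fails (D). The functions $\omega\mapsto\min(n\omega,1)$ increase with least upper bound $1$, but they all vanish at $0$.

(b) Let $p$ be a continuous norm on a Banach space $Z$, and let $K=\{(s,z)\in\mathbb R\times Z:p(z)\le s\}$. If $y_n=(s_n,z_n)$ increases and $s_n\to s<\infty$, each $y_n+2(s-s_n)(1,0)$ is an upper bound of the whole sequence. This gives (D).

For $Z=\ell^2$ and $p(z)=\|(z_i/i)_i\|_2$, the cone is not normal, but it has (F) and (S) by Proposition 2.2. For $Z=c_0$ with its usual norm, it has (F) although $Y$ is not reflexive. Indeed, a net in $K^*$ converging weak$^*$ to $(1,\pm e_i)$ converges in norm, and these points generate a norm dense subcone of $K^*$.

(c) The usual cones of $\ell^1$, $L^1(0,1)$ and $C[0,1]$ fail (F), since their dual cones are not norm separable. The usual cone of $c_0$ fails it too: consider $S=\{\lambda\in\ell^1_+:\lambda_1\le\sum_{i\ge2}\lambda_i\}$.

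## 3 Lower semicontinuity of $K$-convex functions

### 3.1 The general case: reduction to a segment

We begin with sequences along which $h$ stays bounded. Consider the condition

$$x_n\to x\text{ in }\operatorname{dom}(h),\ \ \sup_n\|h(x_n)\|<\infty\quad\Longrightarrow\quad (h(x_n)-h(x))\text{ is asymptotically positive}. \tag{3}$$

**Lemma 3.1** *If (F) holds, every $K$-convex, $K$-epi-closed function satisfies (3).*

**Proof.** Let $y\in U[h(x_n)-h(x)]$. For each $m$ there are a convex combination $(\bar x_m,\bar y_m)$ of the points $(x_n,h(x_n))$, $n\ge m$, and $k_m\in K$ such that $\|\bar y_m+k_m-h(x)-y\|\le1/m$. The points $(\bar x_m,\bar y_m+k_m)\in\operatorname{epi}_K(h)$ converge to $(x,h(x)+y)$. Hence $y\in K$, and (F) applies. $\square$

The next lemma removes the boundedness restriction. We apply Baire's theorem to the coefficients of convex series formed from the given sequence. As in the Gale–Klee–Rockafellar theorem [5], the geometry of the simplex supplies upper semicontinuity.

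**Lemma 3.2** *Let $h$ be $K$-convex and satisfy (3). Let $C\subseteq\operatorname{dom}(h)$ be ideally convex and let $x_n\to a$ in $C$. Then there are $v\in C$ and $M>0$ with the following property. For every $r=2^{-k}$, $k\ge1$, there is an asymptotically positive sequence $(b_n)$ such that*

$$(\lambda h)(a+r(v-a))+\langle\lambda,b_n\rangle\le(1-r)(\lambda h)(x_n)+Mr\qquad\forall n\in\mathbb N\ \ \forall\lambda\in K_1^*. \tag{4}$$

**Proof.** Translate so that $a=0$. The set $\Delta=\{\alpha\in\ell^1_+:\|\alpha\|_1<1\}$ is open in $\ell^1_+$, hence is a Baire space. The bounded operator $T\alpha=\sum\alpha_nx_n$ maps $\operatorname{cl}\Delta$ into $C$. Thus $H=h\circ T$ is $Y$-valued and $K$-convex on $\operatorname{cl}\Delta$, and $H(e_n)=h(x_n)$.

Put $G_N=\{\alpha\in\Delta:\|H(\alpha)\|\le N\}$, and let $W_N$ be the interior of the closure of $G_N$, both taken in $\Delta$. By Baire's theorem, $W=\bigcup_NW_N$ is open and dense in $\Delta$.

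In the rest of the proof, all inequalities hold simultaneously for $\lambda\in K_1^*$. By (3), we have $\lambda H\le N$ on $W_N$. Therefore, for $p,q\in\Delta$ and $0<\varepsilon<1$,

$$p+\varepsilon^{-1}(q-p)\in W_N\quad\Longrightarrow\quad(\lambda H)(q)\le(1-\varepsilon)(\lambda H)(p)+\varepsilon N. \tag{5}$$

Let $P_m$ denote truncation after the $m$-th coordinate. For $\delta>0$ we draw two consequences.

(i) *If $p\in W$ has finite support, then $(\lambda H)(q)\le(\lambda H)(p)+\delta$ for all $q\in\Delta$ near $p$.*

Let $p\in W_N$, and fix $\varepsilon$ with $\varepsilon(N+\|H(p)\|)\le\delta$. For $q$ near $p$, the vector $p+\varepsilon^{-1}(q-p)$ is positive on the finite support of $p$, nonnegative elsewhere, and close to $p$. It therefore lies in $W_N$, and (5) applies.

(ii) *If $q\in W$, then $(\lambda H)(q)\le(\lambda H)(P_mq)+\delta$ for all large $m$.*

Let $q\in W_N$, and fix $\varepsilon$ with $\varepsilon(N+\|H(q)\|)\le(1-\varepsilon)\delta$. For $p=P_mq$, the vector $p+\varepsilon^{-1}(q-p)$ is nonnegative and tends to $q$. For large $m$, (5) gives

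$$(1-\varepsilon)\big((\lambda H)(q)-(\lambda H)(p)\big)\le\varepsilon\big(N-(\lambda H)(q)\big)\le(1-\varepsilon)\delta .$$

We now choose $v$. Multiplication by $2^{-k}$ is a homeomorphism of $\Delta$ onto an open subset of $\Delta$. A second application of Baire's theorem gives $w\in\Delta$ with $2^{-k}w\in W$ for all $k\ge0$. Fix $N_0$ with $w\in W_{N_0}$, and put $v=Tw$ and $M=N_0+2$.

Let $r=2^{-k}$ with $k\ge1$. By (ii), for large $m$ the vectors $p=P_mw$ and $z=rp$ satisfy

$$p\in W_{N_0},\qquad z\in W,\qquad(\lambda H)(rw)\le(\lambda H)(z)+r. \tag{6}$$

Fix such an $m$, and fix $N$ with $z\in W_N$. Choose $t\in(0,1)$ so small that, for every $n$,

$$z_n:=z+t(1-r)e_n=(1-t)z+trp+t(1-r)e_n\in W_N .$$

Each $z_n$ has finite support and belongs to the closure of $G_N$. By (i), there is $q_n\in G_N$ with

$$\|q_n-z_n\|_1\le1/n,\qquad(\lambda H)(q_n)\le(\lambda H)(z_n)+tr .$$

Since $x_n\to0$, we have $Tq_n\to Tz$, while $\|H(q_n)\|\le N$. By (3), the sequence $b_n=t^{-1}(H(q_n)-H(z))$ is asymptotically positive. Convexity gives

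$$(\lambda H)(q_n)\le(1-t)(\lambda H)(z)+trN_0+t(1-r)(\lambda h)(x_n)+tr,$$

that is,

$$(\lambda H)(z)+\langle\lambda,b_n\rangle\le(1-r)(\lambda h)(x_n)+(N_0+1)r .$$

Together with (6), this proves (4). $\square$

**Theorem 3.3** *Assume (F), which is automatic if $Y$ is reflexive. Let $h$ be $K$-convex and $K$-epi-closed, let $C\subseteq\operatorname{dom}(h)$ be ideally convex, and let $x_n\to a$ in $C$. Then there is $v\in C$ such that*

$$\lim_{r\downarrow0}(\lambda h)(a+r(v-a))\le\liminf_n(\lambda h)(x_n)\qquad\forall\lambda\in K^*. \tag{7}$$

**Proof.** The limit on the left exists, since the function involved is finite and convex on $[0,1]$. By homogeneity we may take $\lambda\in K_1^*$. Lemmas 3.1 and 3.2 give (4). Take lower limits in $n$, and then let $k\to\infty$. $\square$

**Remark 3.4** (a) If $\dim X<\infty$, then (7) holds without (F) for every relative interior point $v$ of $C$ ([11, Theorem 7.5]). Theorem 3.3 provides a substitute when $C$ has no such point.

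(b) Convexity of $C$ is not enough. On $X=\ell^2$ let $h(x)=(\sum x_i,\sum i^2x_i^2)$ wherever the second sum is finite, and let $K=\mathbb R^2_+$. The first component is continuous on the sublevel sets of the second, which are closed, so $h$ is $K$-epi-closed. Yet the first component is an unbounded linear functional on $\operatorname{dom}(h)$.

(c) Unlike the Robinson–Ursescu theorem, the result does not extend to set-valued maps with closed convex graph. On the compact set $\{x\in\ell^2:0\le x_i\le2^{-i}\ \forall i\}$ put

$$R(x)=\{(s,\rho)\in\mathbb R^2:2^ix_i\le s+\rho/i\ \ \forall i\}.$$

The scalarization $\inf\{s:(s,\rho)\in R(x)\}=\limsup_i2^ix_i$ is continuous on every segment. It is not lower semicontinuous at $(2^{-i})_i$.

### 3.2 From $K$-epi-closedness to star $K$-lower semicontinuity

For a $K$-convex function $h$ and $a,v\in\operatorname{dom}(h)$, put

$$u(r)=\frac{h(a+r(v-a))-rh(v)}{1-r},\qquad0\le r<1. \tag{8}$$

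If $0\le s<r<1$, then $a+r(v-a)=\frac{1-r}{1-s}(a+s(v-a))+\frac{r-s}{1-s}v$, and convexity yields $u(r)\le_Ku(s)$. Thus $(u(2^{-k}))_{k\ge1}$ is increasing and bounded above by $u(0)=h(a)$.

**Theorem 3.5** *Assume (D) and (F), and let $h$ be $K$-convex and $K$-epi-closed. For every $\lambda\in K^*$, the restriction of $\lambda h$ to any ideally convex subset of $\operatorname{dom}(h)$ is lower semicontinuous.*

**Proof.** Let $a,v\in\operatorname{dom}(h)$, and let $y$ be an upper bound of $(u(2^{-k}))$. For $r=2^{-k}$ we have

$$\big(a+r(v-a),\,(1-r)y+rh(v)\big)\in\operatorname{epi}_K(h).$$

Closedness gives $h(a)\le_Ky$. Hence $h(a)$ is a least upper bound, and (D) implies

$$\lim_{r\downarrow0}(\lambda h)(a+r(v-a))=(\lambda h)(a)\qquad\forall\lambda\in K^*. \tag{9}$$

The conclusion follows from (7). $\square$

To show that these assumptions are exact, we turn bounded sequences into affine functions.

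**Lemma 3.6** *Let $\dim X=\infty$ and let $(y_n)$ be bounded in $Y$. There are a sequence $x_n\to0$ and a function $h:X\to Y^\bullet$, affine on its compact convex domain, with $h(0)=0$ and $h(x_n)=y_n$, such that:*

*(a) if $U[y_n]\subseteq K$, then $h$ is $K$-epi-closed;*

*(b) if $(y_n)$ is asymptotically positive, then $h$ is star $K$-lower semicontinuous.*

**Proof.** Choose a sequence $x_n\to0$ admitting biorthogonal functionals. The set $\Sigma=\{\alpha\in\ell^1_+:\|\alpha\|_1\le1\}$ is compact for coordinatewise convergence. The map $T\alpha=\sum\alpha_nx_n$ is injective and continuous on $\Sigma$, hence a homeomorphism onto its image. Put $h(T\alpha)=\sum\alpha_ny_n$ for $\alpha\in\Sigma$, and $h=\infty_Y$ elsewhere.

Let $T\alpha^j\to T\alpha$. After passing to a subsequence, $\|\alpha^j\|_1\to\|\alpha\|_1+s$ with $s\ge0$. For $\lambda\in K^*$ put $\ell(\lambda)=\liminf_n\langle\lambda,y_n\rangle$. The negative parts of $c_n=\langle\lambda,y_n\rangle-\ell(\lambda)$ tend to zero, so $\beta\mapsto\sum\beta_nc_n$ is lower semicontinuous on $\Sigma$. Consequently,

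$$\liminf_j(\lambda h)(T\alpha^j)\ge(\lambda h)(T\alpha)+s\ell(\lambda).$$

This proves (b). If moreover $h(T\alpha^j)\le_Ky^j\to y$, then $\langle\lambda,y-h(T\alpha)\rangle\ge s\ell(\lambda)$ for all $\lambda\in K^*$. Thus $y-h(T\alpha)$ belongs to $K$ if $s=0$, and to $sU[y_n]$ if $s>0$. This proves (a). $\square$

**Theorem 3.7** *The following statements are equivalent:*

*(a) every proper, $K$-convex, $K$-epi-closed function $h:X\to Y^\bullet$ with closed domain is star $K$-lower semicontinuous;*

*(b) $K$ has property (D) and, in case $\dim X=\infty$, also property (F).*

**Proof.** Assume (b). If $\dim X=\infty$, apply Theorem 3.5. Otherwise combine Remark 3.4(a) with (9), whose proof did not use (F).

Assume (a). If $\dim X=\infty$, then (F) follows from Lemma 3.6(a) and lower semicontinuity at $0$. To prove (D), let $(y_n)$ increase with least upper bound $y$. Define $p(t)=\infty_Y$ for $t<0$, $p(0)=y$, and

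$$p(t)=y_1+\sum_{n\ge1}\max(1-nt,0)\,(y_{n+1}-y_n)\qquad(t>0).$$

The sum is locally finite, so $p$ is continuous on $(0,+\infty)$. For $\lambda\in K^*$, the function $\lambda p$ is convex there, and

$$\lim_{t\downarrow0}(\lambda p)(t)=\sup_n\langle\lambda,y_n\rangle\le(\lambda p)(0). \tag{10}$$

Hence $p$ is $K$-convex. If $t_j\downarrow0$ and $p(t_j)\le_Kb_j\to b$, then (10) shows that $b$ is an upper bound of $(y_n)$, so $p(0)\le_Kb$. Thus $p$ is $K$-epi-closed. Applying (a) to $h=p\circ x^*$, with $0\ne x^*\in X^*$, gives equality in (10). $\square$

**Corollary 3.8** *Let $Y$ be reflexive, and let $K$ be normal or, more generally, have property (D). A proper $K$-convex function $h:X\to Y^\bullet$ is star $K$-lower semicontinuous if and only if both $\operatorname{epi}_K(h)$ and $\operatorname{dom}(h)$ are closed.*

This follows from Theorem 3.7 and Proposition 2.2. Convexity is essential: for $K=\mathbb R^2_+$, consider on $[0,+\infty)$ the function with $h(0)=(0,0)$ and $h(t)=(-1,1/t)$ for $t>0$.

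### 3.3 From star $K$-lower semicontinuity to $K$-lower semicontinuity

Here we use the uniformity in $\lambda$ of estimate (4).

**Theorem 3.9** *Every proper, $K$-convex, star $K$-lower semicontinuous function $h:X\to Y^\bullet$ is $K$-lower semicontinuous if and only if $\dim X<\infty$ or $K$ has property (S).*

**Proof.** Necessity follows from Lemma 3.6(b).

For sufficiency, observe that such an $h$ has closed domain and satisfies (3). Let $x_n\to a$ in $\operatorname{dom}(h)$. We first obtain (4) with $d(b_n,K)\to0$ for each $r=2^{-k}$. Under (S), Lemma 3.2 provides this.

If $\dim X<\infty$, take $v$ in the relative interior of $\operatorname{dom}(h)$, put $M=\|h(v)\|$, and set

$$b_n=h((1-r)x_n+rv)-h((1-r)a+rv).$$

Convexity gives (4). The point $(1-r)a+rv$ has a simplex contained in $\operatorname{dom}(h)$ as a relative neighbourhood. The convex functions $\lambda h$, $\lambda\in K_1^*$, are uniformly bounded at this point and uniformly bounded above on the simplex. They are therefore equi-Lipschitz near the point, and $d(b_n,K)\to0$.

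In both cases, consider $u$ from (8). By lower semicontinuity, $\langle\lambda,u(2^{-k})\rangle$ increases to $\langle\lambda,h(a)\rangle$. By Dini's theorem, the convergence is uniform on the weak$^*$ compact set $K_1^*$. It follows that

$$\eta(r):=d\big(h(a+r(v-a))-h(a),K\big)\to0\qquad(r=2^{-k},\ k\to\infty).$$

From (4) we obtain

$$(1-r)\,d(h(x_n)-h(a),K)\le\eta(r)+d(b_n,K)+(M+\|h(a)\|)r .$$

Let first $n\to\infty$ and then $k\to\infty$. $\square$

**Corollary 3.10** *If $K$ has (D), (F) and (S), in particular if $\dim Y<\infty$, the three notions of lower semicontinuity coincide for proper $K$-convex functions with closed domain.*

Example 2.4(b) gives a pointed cone with all three properties in an infinite dimensional Hilbert space. By contrast, a normal cone in a reflexive space has (S) only if $\dim Y<\infty$, because $Y^*=K^*-K^*$ is then $\sigma$-compact.

### 3.4 Composed convex optimization problems

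Let $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and put $g(\infty_Y)=+\infty$. Let $h$ be proper, $K$-convex and $K$-epi-closed. Its domain need not be closed. We work under either of the following hypotheses.

- **(H1)** $K$ has (D) and (F), and $g$ is $K$-increasing on $Y$.
- **(H2)** $Y$ is reflexive, $K$ is normal, and $g$ is $K$-increasing on $h(\operatorname{dom}(h))+K$.

The monotonicity assumptions are those of subsections 3.3.2 and 3.3.1 of [2], respectively. In both cases $f+g\circ h$ is convex.

**Theorem 3.11** *Under (H1) or (H2), the function $f+g\circ h$ is lower semicontinuous on $X$ if and only if*

$$f(x_n)+g(h(x_n))\to+\infty\quad\text{whenever }x_n\to x\notin\operatorname{dom}(h). \tag{11}$$

*In particular, it is lower semicontinuous if $\operatorname{dom}(h)$ is closed.*

**Proof.** Necessity is clear. Assume (11), and let $E=\{f+g\circ h\le c\}$ be nonempty, with $c\in\mathbb R$. By (11), the closed convex set $F=\operatorname{cl}E$ lies in $\operatorname{dom}(h)$. By Theorem 3.5, every $\lambda h$, $\lambda\in K^*$, is lower semicontinuous on $F$. We must show that $F=E$.

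Under (H1), we have $\operatorname{dom}(g^*)\subseteq K^*$. Hence $g\circ h=\sup_{\lambda\in\operatorname{dom}(g^*)}(\lambda h-g^*(\lambda))$ is lower semicontinuous on $F$, and $F=E$.

Under (H2), we first note that

$$x_n\in E,\quad x_n\to x,\quad\sup_n\|h(x_n)\|<\infty\quad\Longrightarrow\quad x\in E. \tag{12}$$

Indeed, a subsequence of $(h(x_n))$ converges weakly to some $y$. The epigraph is weakly closed, so $h(x)\le_Ky$. Thus $f(x)+g(h(x))\le f(x)+g(y)\le c$.

The closed sets $\{x\in F:(\lambda h)(x)\le N\ \forall\lambda\in K_1^*\}$ cover $F$. By Baire's theorem, one of them contains the intersection $V$ of $F$ with an open ball centred at some $v\in E$.

Let $a\in F$, and translate so that $a=0$. On the bounded set $A=\operatorname{conv}(V\cup\{0\})$, each $\lambda h$ is bounded above by convexity. It is also bounded below, since it has a continuous affine minorant on $F$. As $Y^*=K^*-K^*$, the uniform boundedness principle shows that $h(A)$ is bounded.

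By (12), the number $\sigma=\min\{r\in[0,1]:rv\in E\}$ exists. Suppose that $\sigma>0$, and take $x_n\in E$ with $x_n\to0$. For small $t>0$ and $\theta=(1-t)\sigma+t\in[\sigma,1]$, all the points

$$(1-t)\sigma v+tx_n=\theta\Big(v+\frac t\theta(x_n-v)\Big)$$

belong to $E\cap A$. By (12), $(1-t)\sigma v\in E$, contradicting the choice of $\sigma$. Thus $\sigma=0$ and $a\in E$. $\square$

**Corollary 3.12** *(a) Under (H1), the perturbation function (1) is lower semicontinuous if and only if it is so at all $(x,y)$ with $x\notin\operatorname{dom}(h)$.*

*(b) Assume (H1) or (H2), and let $X$ be reflexive and $\operatorname{dom}(h)$ closed. If $f+g\circ h$ has a nonempty bounded sublevel set, then $(P)$ has an optimal solution.*

**Proof.** For (a), apply Theorem 3.11 on $X\times Y$ with the inner function $(x,y)\mapsto h(x)+y$, which is $K$-convex and $K$-epi-closed. For (b), the objective is weakly lower semicontinuous and the given sublevel set is weakly compact. $\square$

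**Corollary 3.13** *Assume (D) and (F), and let $\lambda,\mu\in K^*$. If $\lambda h$ is lower semicontinuous, then so is $(\lambda+\mu)h$, whether or not $\mu h$ is.*

**Proof.** We verify (11) for $f=0$ and $g=\lambda+\mu$. Suppose that $x_n\to x\notin\operatorname{dom}(h)$ and $((\lambda+\mu)h)(x_n)\le c$. Then $s_n=(\lambda h)(x_n)\to+\infty$. Fix $a\in\operatorname{dom}(h)$, and for large $n$ put $x_n'=a+(x_n-a)/s_n$. We have $x_n'\to a$, and convexity gives

$$\limsup_n(\lambda h)(x_n')\le(\lambda h)(a)+1,\qquad\limsup_n(\mu h)(x_n')\le(\mu h)(a)-1 .$$

This contradicts Theorem 3.5 on the closed convex set $\{\lambda h\le(\lambda h)(a)+2\}$. $\square$

**Remark 3.14** Corollary 3.12(a) locates the first obstacle described in [2, Remark 3.12(b)]. Under (H1), a $K$-epi-closed function with closed domain always gives a convex and lower semicontinuous $\phi$. For reflexive $X$ and feasible $(P)$, the general sequential optimality theorem [2, Theorem 3.1] then applies directly to (1). Lower semicontinuity of the same perturbation function is also a hypothesis in the finite dimensional duality results of Vielma [14, Theorem 3.1].
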